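# The Largest Hurst Exponents Determine Worst-Case Generalization under Fractional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Zhang, Liu and Gong model stochastic gradient descent by an equation driven by fractional Brownian motion, and bound its generalization gap by the Hausdorff dimension of the noise. We determine the best bound available for the final iterate of this model with constant diffusion. For bounded Lipschitz losses in high dimension, with $m$ examples, noise level $\sigma$ and Hurst exponent $H$, the worst-case expected gap at unit time is, up to logarithms,
$$\min\Big\{1,\ \frac{\sigma^{-\gamma}}{m},\ \frac1{\sigma\sqrt m}\Big\},\qquad \gamma=\max\Big\{1,\frac1{2-2H}\Big\}.$$
The noise needed for generalization is therefore $m^{-1}$ for $H\le 1/2$, $m^{2H-2}$ for $1/2\le H\le3/4$, and $m^{-1/2}$ for $H\ge3/4$. Noise of smaller dimension thus gives polynomially weaker protection. Moreover, three coordinates of exponent $H>1/2$ among otherwise Brownian ones already produce the full effect, although they leave the Hausdorff dimension unchanged. On the resulting example, a constant omitted from the fractal estimator must be exponential in $m$.

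## 1 Introduction

Overparameterized networks can fit arbitrary labels, so their generalization is often attributed to the optimizer and its noise. Attempts to quantify this fall roughly into three classes.

The first class treats the noise as Brownian. At unit time and noise level $\sigma$, mutual information bounds the expected gap by $\mathcal O(1/(\sigma\sqrt m))$ [2], [3], and stability improves this to $\mathcal O(1/(\sigma m))$ [4]. The second class measures the fractal dimension of the trajectory [5], [6]. These bounds usually carry an additional information or stability term; see the survey [7]. The third class concerns limitations. Fractal measures can fail empirically [8], uniformly tight bounds do not exist in certain overparameterized settings [9], and a tailored objective can make the last noisy iterate as revealing as the whole run [10]. None of these works determines how the gap depends on the temporal correlation of the noise.

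Tan et al. [1] put this correlation at the center. They drive each coordinate by a fractional Brownian motion (FBM) with its own Hurst exponent, and obtain an estimator of order $\sqrt{\dim/m}$, where $\dim$ is the Hausdorff dimension of the noise path. This dimension factor suggests that smoother noise is better, and that only the few *smallest* exponents matter.

We show that both suggestions are reversed in the worst case. A unit force overcomes the noise on time scales longer than $\sigma^{1/(1-H)}$. A suitable loss can therefore measure the training set about $\sigma^{-1/(1-H)}$ times in succession, and for $H>1/2$ this exceeds the $\sigma^{-2}$ measurements that Brownian noise permits. Three coordinates suffice for the measurements. The other coordinates store the results, and can hold about $\sigma^{-2}$ bits. We construct such a loss, and prove that these two budgets are the only obstructions.

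Several ingredients have precedents. Abbe and Sandon [11] emulate algorithms by noisy gradient methods. Overfitting through signs of empirical means is the fingerprinting idea [12], and the use of exponentially many separated directions follows Feldman [13]. Dithering and sign modulation are classical in signal processing. Our contribution is to reach the exact noise threshold with a single bounded, Lipschitz, time-independent loss.

For $H\le1/2$, our upper bound is a routine extension of [4]. For $H>1/2$, Girsanov's theorem on path space requires time regularity of the drift, which a Lipschitz constant of the loss does not control. Butkovsky, Ling and Lucertini [14] recently circumvented this difficulty to obtain weak uniqueness and Wasserstein rates for $H<(1+\sqrt5)/4$, with dimension-dependent constants; see also [15]. We need a dimension-free estimate that is linear in the perturbation of the drift, and we prove one for every $H<1$.

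Section 2 collects background. Section 3 gives the two bounds, and Section 4 works out their consequences. The proofs of the lemmas are in the Appendix.

## 2 Preliminaries

### 2.1 Fractional Brownian Motion

An FBM with exponent $\alpha\in(0,1)$ is a continuous centered Gaussian process $G$ with $G(0)=0$ and $\mathbb E|G(t)-G(s)|^2=|t-s|^{2\alpha}$. We use two standard facts. First, for a step function $f$ with Fourier transform $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$,
$$\operatorname{Var}\int f\,dG=c_\alpha\int|\hat f(\omega)|^2|\omega|^{1-2\alpha}d\omega, \tag{1}$$
where $c_\alpha$ is positive and continuous in $\alpha$.

Second, let $G$ be any continuous centered Gaussian process on $[0,1]$ with $\mathbb E|G(t)-G(s)|^2\le|t-s|^{2\alpha}$. For $m\ge2$, with probability at least $1-m^{-5}$,
$$|G(t)-G(s)|\le C_\alpha\sqrt{\log m}\,\max\{|t-s|,m^{-3}\}^{\alpha}\quad\text{for all }s,t, \tag{2}$$
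with $C_\alpha$ non-increasing in $\alpha$. This follows by applying Dudley's bound and Gaussian concentration on each dyadic interval of length at least $m^{-3}/2$.

### 2.2 Fractal Dimension

Let $\Gamma$ have independent FBM coordinates with exponents $H_1\le\dots\le H_d$. If $\sum_{i<k}H_i\le1\le\sum_{i\le k}H_i$, then almost surely [16]
$$\dim_{\rm haus}\Gamma([0,1])=\frac{1+\sum_{i\le k}(H_k-H_i)}{H_k}. \tag{3}$$
For a common exponent this is its reciprocal. Throughout, $H=H_d$ denotes the **largest** exponent.

## 3 Methodology

### 3.1 Problem Setup

Let $S=(z_1,\dots,z_m)$ be drawn i.i.d. from $\mathfrak D$. Write $R_S(w)=\frac1m\sum_i\ell(w,z_i)$ and $R_{\mathfrak D}(w)=\mathbb E_z\ell(w,z)$.

**Assumption 1.** The loss takes values in $[0,1]$ and satisfies $\|\nabla\ell\|\le1$. Its gradient is Lipschitz in $w$, uniformly in $z$, with an arbitrary constant.

We study the constant-diffusion equation of [1, Theorem 1], with the empirical gradient as drift:
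$$w_t=w_0-\int_0^t\nabla R_S(w_s)\,ds+\sigma\Gamma(t),\qquad 0\le t\le1. \tag{4}$$
Here $w_0$ is fixed and $\Gamma$ is independent of $S$. Each coordinate of $\sigma\Gamma(1)$ has variance $\sigma^2$, so different exponents are compared at equal total noise. Define
$$\mathfrak G(m,\sigma)=\sup_{\mathfrak D,\ell,w_0}\mathbb E\,[R_{\mathfrak D}(w_1)-R_S(w_1)],$$
where the supremum is taken under Assumption 1. A lower bound on $\mathfrak G$ also constrains every bound that holds over the whole trajectory. Put
$$\Psi_H(m,\sigma)=\min\Big\{1,\frac{\sigma^{-\gamma}}m,\frac1{\sigma\sqrt m}\Big\},\qquad\gamma=\max\Big\{1,\frac1{2-2H}\Big\}.$$

### 3.2 Lower Bound

The construction needs enough coordinates.

**Assumption 2.** One of the following holds.

- (a) $H\le1/2$ and $d\ge3\min\{m^2,\sigma^{-2}\}+2$.
- (b) $H>1/2$, three coordinates have exponent $H$, and at least $2\min\{m,\sigma^{-2}\}+1$ others have exponent at least $1/2$.

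Let $\Lambda=\log m$, assume $0<\sigma\le\Lambda^{-2}$, and put $\nu=\max\{\sigma\Lambda^2,1/m\}$. In case (a), let $n=\lfloor\nu^{-2}\rfloor$ and $M=1$. In case (b), let $n=\lfloor\min\{m,\nu^{-2}\}\rfloor$, and let $M$ be the largest odd integer not exceeding $\min\{m,\nu^{-1/(1-H)}/n\}$. In both cases $1\le M\le m$ and $nM\le m^2$.

Take $\mathfrak D$ uniform on $\{\pm1\}^n$, and let $\mu=\frac1m\sum_i z_i$. Given $S$, let $y_j$ be the majority of $M$ independent signs of mean $\mu_j/2$, independently for $j=1,\dots,n$. The main construction makes (4) sample $y$ and then reward correlation with it.

**Lemma 1.** *Let Assumption 2 hold and let $m\ge m_0(H_1)$. There is a smooth loss with values in $[0,1/2]$, satisfying Assumption 1, such that for $w_0=0$*
$$\mathbb E\,[R_{\mathfrak D}(w_1)-R_S(w_1)]\ge c\,\mathbb E\sin\frac{\langle y,z_1\rangle}{\sqrt n}-Cm^{-3},$$
*where $c,C>0$ are absolute constants.*

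**Theorem 1.** *Let Assumption 2 hold, $m\ge m_0(H_1)$ and $0<\sigma\le(\log m)^{-2}$. Then, for an absolute constant $c>0$,*
$$\mathfrak G(m,\sigma)\ge c\,\Psi_H(m,\sigma\log^2m).$$

*Proof.* The products $y_jz_{1j}$ are i.i.d. signs. By exchangeability of the examples, their mean is $p=\mathbb E[\mu_1g(\mu_1/2)]$, where $g(x)$ is the expected majority of $M$ independent signs of mean $x$. The function $g$ is odd and increasing, and
$$g'(x)=M2^{1-M}\binom{M-1}{(M-1)/2}(1-x^2)^{(M-1)/2}\ge c\sqrt M\quad\text{for }|x|\le M^{-1/2}.$$
The Paley–Zygmund inequality gives $\mathbb P(|\mu_1|\ge1/(2\sqrt m))\ge3/16$. Hence $p\ge c\sqrt M/m$. Also $p\sqrt n\le1$, because $p=1/(2m)$ in case (a) and $p\le m^{-1/2}$ in case (b).

With $t=n^{-1/2}$,
$$\mathbb E\sin(t\langle y,z_1\rangle)=\operatorname{Im}(\cos t+ip\sin t)^n.$$
This power has modulus at least $(1-t^2/2)^n\ge1/2$. Its argument $n\arctan(p\tan t)$ lies between $\frac\pi4p\sqrt n$ and $\tan1<\pi/2$. Its imaginary part is therefore at least $p\sqrt n/4\ge c\sqrt{nM}/m$.

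In case (a), $nM\ge\nu^{-2}/2$. In case (b),
$$nM\ge\tfrac16\min\{m^2,\ m\nu^{-2},\ \nu^{-1/(1-H)}\}.$$
Thus $\sqrt{nM}/m\ge c\Psi_H(m,\nu)$. Finally, $\Psi_H(m,\nu)=\Psi_H(m,\sigma\Lambda^2)\ge1/m$, which absorbs the error in Lemma 1. ∎

**Remark 1.** The proof uses the noise only through its independence of the data and the modulus of continuity (2) of its one-dimensional projections. No other noise with the same moduli can do better.

### 3.3 Upper Bound

We now show that Theorem 1 is sharp. The idea is to extract from $\Gamma$ a component with finite memory, and to condition on the rest.

Fix dyadic numbers $h<\delta\le1$. Attach independent vectors $g_I\sim\mathcal N(0,I_d)$ to the dyadic intervals $I\subset[0,1]$, and put
$$W_\delta(t)=\sum_{h\le|I|\le\delta}|I|^{H-1}\,|I\cap[0,t]|\,g_I.$$
The increments of $W_\delta$ in different dyadic blocks of length $\delta$ are independent. The next lemma is a form of the local nondeterminism of FBM.

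**Lemma 2.** *There is $\kappa=\kappa(H_1,H)\in(0,1]$ such that, on the grid of mesh $h$, the process $\Gamma$ has the law of $\kappa W+W'$, with $W'$ Gaussian and independent of $W$. Here $W=W_\delta$ if $H>1/2$, and $W$ is a standard Brownian motion if $H\le1/2$.*

For $H>1/2$, $K=1/h$ and measurable maps $b_k:\mathbb R^d\to\mathbb R^d$, let $P_b$ be the law of $X_K$, where
$$X_0=0,\qquad X_{k+1}=X_k+hb_k(X_k)+W_1((k+1)h)-W_1(kh).$$
Write $\|b\|_\infty=\sup_{k,x}\|b_k(x)\|$.

**Lemma 3.** *With a constant $C$ depending only on $H$:*

1. *$\mathrm{KL}(P_b\|P_0)\le C\|b\|_\infty^2$.*
2. *If $\|b\|_\infty,\|b'\|_\infty\le1$, then $\mathrm{KL}(P_b\|P_{b'})\le C\|b-b'\|_\infty^2$.*

**Theorem 2.** *For all $d$, $m$ and $0<\sigma\le1$,*
$$\mathfrak G(m,\sigma)\le C(H_1,H)\,\Psi_H(m,\sigma).$$

*Proof.* The Euler scheme for (4) converges almost surely as $h\to0$, and the loss is bounded and continuous. It suffices to bound the gap of the last Euler iterate $\hat w$, uniformly in $h$.

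We use two standard inequalities for losses in $[0,1]$. The expected gap is at most $\sqrt{I(S;\hat w)/(2m)}$ [2]. It is also at most the largest total variation distance between the laws of $\hat w$ on training sets that differ in one example [4].

Apply Lemma 2 and condition on $W'$. Subtracting $\sigma W'$ from the iterates gives a scheme with noise $\kappa\sigma W$ and drift $-\nabla R_S(\,\cdot+\sigma W'(kh))$. This drift has norm at most $1$, and replacing one example changes it by at most $2/m$.

If $H\le1/2$, each step contributes at most $2h/(\kappa\sigma m)^2$ to the KL divergence between the two runs. The chain rule and Pinsker's inequality bound the gap by $1/(\kappa\sigma m)$, as required.

Let $H>1/2$. First take $\delta=1$ and divide space by $\kappa\sigma$. Since $P_0$ does not depend on $S$, Lemma 3(1) gives
$$I(S;\hat w)\le I(S;\hat w\mid W')\le C\sigma^{-2}.$$
The gap is therefore at most $C/(\sigma\sqrt m)$.

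Next take the largest dyadic $\delta$ with $\delta^{1-H}\le\kappa\sigma$. Given $W'$, the iterates at multiples of $\delta$ form a Markov chain. In each block, move the starting point to the origin, divide time by $\delta$, and divide space by $\kappa\sigma\delta^H$. The drifts are multiplied by $\delta^{1-H}/(\kappa\sigma)\le1$. By Lemma 3(2), the transition kernels of the two runs have divergence at most $C/m^2$.

The chain rule gives total divergence at most $C/(\delta m^2)$. Since $1/\delta\le C\sigma^{-1/(1-H)}$, Pinsker's inequality bounds the gap by $C\sigma^{-1/(2-2H)}/m$. ∎

## 4 Case Studies

The statements in this section follow from the two theorems; no experiments are involved. Assumption 2 is in force.

### 4.1 Number of Training Examples

Let $\sigma=m^{-a}$ with $a>0$, and keep $H_1$ and $H$ fixed. The worst-case gap tends to zero if $a<a_*(H)$, and stays bounded away from zero if $a>a_*(H)$, where
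$$a_*(H)=\begin{cases}1,&H\le1/2,\\ 2-2H,&1/2\le H\le3/4,\\ 1/2,&H\ge3/4.\end{cases}$$
At $H=1/2$, measuring in succession becomes better than measuring in parallel. At $H=3/4$, storage replaces measurement as the bottleneck.

The rate $\mathcal O(m^{-1/2})$ proposed in [1] needs more noise. It is valid for $\mathfrak G$ exactly when $a\le\min\{1/2,1-H\}$.

### 4.2 Effects of the Hurst Exponents

Table 1 compares the gap with the dimension (3). Equal dimensions can give very different gaps, and among common exponents a smaller dimension never improves the rate.

**Table 1.** Worst-case gap at $\sigma=m^{-0.6}$. Powers of $m$ are stated up to logarithms.

| Hurst exponents | $\dim_{\rm haus}\Gamma([0,1])$ | $\mathfrak G$ |
|---|---|---|
| all $1/4$ | $4$ | $m^{-0.4}$ |
| all $1/2$ | $2$ | $m^{-0.4}$ |
| all $2/3$ | $3/2$ | $m^{-0.1}$ |
| all $3/4$ | $4/3$ | $\Theta(1)$ |
| three $3/4$, the rest $1/2$ | $2$ | $\Theta(1)$ |

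### 4.3 Comparison with the Fractal Bound

Theorem 3 of [1] bounds the gap, with probability $1-\epsilon$, by
$$\frac{12D}{m}\sqrt{2\dim_{\rm haus}\Gamma([0,1])}\,\big(\beta^{-1/2}+\beta^{1/2}\big)+3\sqrt{\frac{\log(2/\epsilon)}{2m}},\qquad\beta=\log\frac{c_*\sqrt mL}{D}. \tag{5}$$
Here $L$ is the Lipschitz constant, $D$ is the diameter of the set of loss vectors, and $c_*\ge1$ is unspecified. The estimator evaluated in [1] is the first term with $c_*=1$.

Consider our loss for the last row of Table 1, where $d=2m+4$ suffices. We have $L=1$ and $D\le\sqrt m/2$. With $\epsilon=1/m$, expression (5) is at most $C\sqrt{\log(c_*m)/m}$, while the expected gap is at least a constant. Hence **(5) can hold on this example only if $c_*\ge e^{cm}$**, and the estimator is too small by a factor of order at least $\sqrt m$.

This does not contradict a theorem in which $c_*$ is arbitrary, but it shows that $c_*$ cannot be dropped. The example has a bounded Lipschitz loss, bounded coefficients, finitely supported data and data-independent exponents, as [1] requires. Its paths are Hölder of every order below $1/2$, so any finite union of them has upper box dimension at most $2$. We do not claim Ahlfors regularity, which [1] uses only to obtain such a bound on the box dimension.

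## 5 Conclusion

We determined the worst-case generalization gap of gradient dynamics under fractional noise, up to a factor $\log^2m$ in the noise level. Under Assumption 2, it is governed by the largest Hurst exponents, whereas the Hausdorff dimension is governed by the smallest.

Our losses are artificial and their curvature grows with $m$, so the result does not predict the behavior of a particular network. It shows that a better guarantee must use more than boundedness, Lipschitz continuity and the law of the noise. Exponent vectors outside Assumption 2, such as those with only one or two exponents above $1/2$, remain open.

## Appendix

### Proof of Lemma 1

Constants $c,C$ are absolute, and $o(1)$ refers to $m\to\infty$ with $H_1$ fixed. We construct a random loss and bound its average gap; some realization is at least as bad.

**Step 1: Normalization and noise.** We build a smooth function $\Phi(X,z)$ with bounded Hessian and $|\Phi|,\|\nabla\Phi\|\le A$, and run it for time $T$. Both $A,T\ge1$ are absolute constants. Put $\lambda=1/(4AT)$ and
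$$\ell(w,z)=\tfrac14+\lambda^2T\,\Phi(w/\lambda,z).$$
This loss satisfies Assumption 1 and has values in $[0,1/2]$. The process $X_t=w_{t/T}/\lambda$ follows the empirical gradient flow of $\Phi$ with additive noise $N(t)=\sigma\Gamma(t/T)/\lambda$. It suffices to bound the gap of $\Phi$ at $X_T$.

Put $\rho=\nu\Lambda^{-5/4}$, so that $\rho\sqrt n\le\Lambda^{-5/4}$ and $\sigma\sqrt\Lambda=o(\rho)$. We use $\mathcal O(m^2)$ coordinates. By (2), there is an event $\mathcal E$ of probability $1-\mathcal O(m^{-3})$ on which all of them satisfy
$$|N_i(t)-N_i(s)|\le o(1)\,\rho\,\min\{1,\max\{|t-s|,m^{-3}\}\}^{H_i}. \tag{6}$$
We fix a noise path in $\mathcal E$.

**Step 2: The clock and pulses.** One coordinate $\tau$ is a clock. The function $\Phi$ has the form
$$\Phi=-\phi(\tau)+U+U_{\rm out},$$
where $\phi$ is a fixed smooth function with compact support and $\phi(\tau)=\tau$ on $[-1,2T]$. The term $U_{\rm out}$ does not depend on $\tau$, and we will ensure $|\partial_\tau U|\le1/2$ everywhere. The clock then has drift in $[1/2,3/2]$ up to time $T$.

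Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[1/8,7/8]$ and equal to $1$ on $[1/4,3/4]$. The term $U$ is assembled from *pulses*
$$\chi\Big(\frac{\tau-\theta}\Delta\Big)\frac{r^2}\Delta\,V\Big(\frac xr,z\Big).$$
A pulse has a *window* $[\theta,\theta+\Delta]$, a *scale* $r\le\Delta$ and a *force* $r/\Delta$. It acts on a *register* $x$ of at most three coordinates. Its *shape* $V$ and the first two derivatives of $V$ are bounded by an absolute constant.

Pulses with overlapping windows will act on disjoint registers, and always $\Delta\le4$. Consequently, if the squared forces at each clock value sum to at most $e$, then the sum of the pulses and its $\tau$-derivative are $\mathcal O(e)$, and its remaining gradient is $\mathcal O(\sqrt e)$.

Call a pulse *quiet* if, over every time interval of length at most $3\Delta$, two quantities are at most $\eta r$: the increment of the clock noise, and the displacement of the register by everything other than pulses. Here $\eta$ is a small absolute constant. We will check that all pulses are quiet.

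Let $t_0,t_1$ be the first times at which the clock reaches the two ends of a window. We claim:

> The point $x(t_1)/r$ is within $10^{-3}$ of the result of running the gradient flow of $\frac1m\sum_iV(\cdot,z_i)$ from $x(t_0)/r$ for some time in $[1/4,3]$.

Indeed, quietness and the drift bounds give $t_1-t_0\le3\Delta$. They also show that the clock never retreats by more than $\eta\Delta$. Applied to each earlier pulse with its own $\Delta$, this shows that a finished pulse is never reactivated. After reaching $\theta+0.3\Delta$, the clock stays in the middle half of the window for time at least $\Delta/4$. Thus $\Delta^{-1}\int_{t_0}^{t_1}\chi\,dt\in[1/4,3]$. The path $x/r$ follows the gradient flow under this time change, with an additive perturbation of size at most $\eta$. Gronwall's inequality bounds the error by $C\eta$, which proves the claim.

Say that a register *is at* $p$ if $\|x/r-p\|\le1/100$. A *sink* is a shape specified by finitely many closed balls, with radii in $[1/4,10]$ and mutual distances at least $1/10$. It equals $20\|x-p\|^2$ on the ball with center $p$, and is smoothly cut off within distance $1/30$ of that ball. Since $10e^{-10}+10^{-3}<1/100$, a sink pulse brings every point of a ball to its center in this sense.

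**Step 3: An exact coin.** A *detector* consists of a probe coordinate $u$ and a counter coordinate $k$. In this step, positions are in units of $r$. Suppose that $u\in[-5,5]$ and that the counter is at an integer in $[-m,m]$.

A *flip for column $j$* uses a fresh uniform sign $s$ and a fresh $\xi$ uniform on $[-2,2]$. It has three parts. During the first two, a sink with balls of radius $1/4$ about the integers in $[-m,m]$ holds the counter.

*Measure.* One pulse has shape $20u^2-40(sz^{(j)}+\xi)u$ on $[-5,5]$, cut off outside, where $z^{(j)}$ is the $j$th entry of $z$. It brings the probe to
$$a=s\mu_j+\xi.$$

*Decide.* There follow $Q=\lceil5\log_2m\rceil$ pulses, each with a fresh uniform $\zeta\in\{\pm1/2\}$. Their shapes satisfy
$$V'(u)=40(u-3)\ \text{ on }[\zeta+\tfrac14,5],\qquad V'(u)=40(u+3)\ \text{ on }[-5,\zeta-\tfrac14].$$
One-dimensional flows preserve order, so each pulse ends with $u\in[-5,5]$. If it starts outside $(\zeta-\frac14,\zeta+\frac14)$, it ends at $3$ or $-3$, and the later pulses keep that value. The two possible exceptional intervals are disjoint, and $\zeta$ is independent of the starting point. Hence, except with probability $2^{-Q}\le m^{-5}$, the probe ends at $3F$ for a sign $F$. If $|a|\ge1$, then $F=\operatorname{sign}a$.

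*Count.* Five sinks act on $(u,k)$. The $i$th has balls of radius $1/4$ about the points $(3F',\,l+sF'i/5)$, for $F'=\pm1$ and integers $|l|\le m$. Together they add $Y=sF$ to the counter.

To define $Y$ even when a decision fails, set $F=\operatorname{sign}a$ if $|a|\ge1$. Otherwise let $F$ be the sign of the probe at the end of the second part, with $\operatorname{sign}0=1$. Our flips will be either all simultaneous, on separate detectors, or all consecutive.

> Given $S$ and the noise path, the outcomes $Y$ of all flips are independent, and a flip for column $j$ has mean exactly $\mu_j/2$.

To prove this, condition also on every $a$ and every $\zeta$. The signs $s$ remain independent. Given $a$, the empirical loss depends on $s$ only through the counting part of that flip. Hence each $F$ is a function of the signs of strictly earlier flips. There are two cases.

- If $|a|\le2-|\mu_j|$, then $s$ is still uniform. So $Y=sF$ is uniform given the earlier and simultaneous flips.
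- If $|a|>2-|\mu_j|$, then $s=\operatorname{sign}(a\mu_j)$ is forced. Also $|a|>1$, so $F=\operatorname{sign}a$ and $Y=\operatorname{sign}\mu_j$.

The second case has probability $|\mu_j|/2$, independently across flips. This proves the claim.

We perform $M$ flips for each column and let $y_j$ be the majority of their outcomes. Then $(S,y)$ has the law in the lemma, whichever noise path in $\mathcal E$ was fixed. As $nM\le m^2$, all decisions succeed except with probability $m^{-3}$. We assume that they do.

**Step 4: Storing $y$.** We arrange pulses within a clock interval of absolute length, with squared forces summing to $o(1)$ at each clock value. After them, coordinates $x_1,\dots,x_n$ will satisfy
$$y_jx_j\ge0.9\rho\qquad\text{for all }j. \tag{7}$$

*Case (a).* Run one flip on each of $n$ detectors simultaneously, starting at clock value $0$, with $r=\rho$ and $\Delta=1/\Lambda$. Let $x_j$ be the $j$th counter. The pulses are quiet by (6), and their total length is $(Q+6)/\Lambda=\mathcal O(1)$. The squared forces sum to $\mathcal O(n\rho^2\Lambda^2)=o(1)$. Each counter ends at $y_j$, which gives (7).

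*Case (b).* Use the three coordinates of exponent $H$ as the clock and a single detector. The $x_j$ have exponents at least $1/2$. Put
$$f=\Lambda^{-2/3},\qquad\delta=2^{-J}/n,\qquad\text{where }M\Lambda\le2^J<2M\Lambda.$$
Then $\delta\ge m^{-3}$. Since $nM\le\nu^{-1/(1-H)}$, for large $m$ we have
$$\rho\,\delta^{H-1}\le\Lambda^{-5/4}(2\Lambda)^{1/2}\le f,\qquad\rho\sqrt n\le f. \tag{8}$$

Two sinks change scales. A *reset* has one ball, of radius $10$ about $0$; it keeps a register at $0$ when the scale is halved. An *amplifier* has balls of radius $0.6$ about $\pm1$; it keeps a register at $\pm1$ when the scale is doubled.

Starting at clock value $6$, the columns are treated in $n$ consecutive slots. All pulses in the following list have $r=f\Delta$. Slot $j$ consists of:

1. Resets of the detector, with $\Delta=2^{-i}/n$ for $i=1,\dots,J$.
2. $M$ flips for column $j$, with $\Delta=\delta$. The counter ends at a nonzero integer of sign $y_j$ and modulus at most $M$.
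3. For $i=M,\dots,2$, two sinks with $\Delta=\delta$ that merge the counter values $\pm i$ into $\pm(i-1)$. They have balls of radius $0.6$, first about $\pm(i-\frac12)$ and then about $\pm(i-1)$. Both also have balls of radius $1/4$ about the integers of modulus at most $i-2$. The counter ends at $y_j$.
4. Amplifiers of the counter, with $\Delta=2^{-i}/n$ for $i=J-1,\dots,0$. During items 3 and 4, resets bring the probe to $0$ and hold it there.
5. A *copy* sink on $(u,k,x_j)$, with $\Delta=1/n$ and balls of radius $1.1$ about $\pm(0,1,1)$. It takes $(0,y_j,0)$ to $(0,y_j,y_j)$.

Since $M\Lambda\delta\le1/n$, each slot has length between $1/n$ and $C/n$.

It remains to bring $x_j$ to $0$ before its copy pulse and to protect it afterwards. A *level-$i$* pulse has
$$\Delta_i=4^i/n,\qquad r_i=2^if/n.$$
Let $i_*$ be the least nonnegative integer with $4^{i_*}\ge n$. Immediately before its copy pulse, $x_j$ receives resets of levels $i_*,\dots,0$. Immediately after it, $x_j$ receives amplifiers of levels $1,\dots,i_*$. The detector receives the same chain of resets just before the first slot. Each chain has length less than $6$.

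By (8), $r_{i_*}\ge f/\sqrt n\ge\rho$. Before its first pulse and after its last, a coordinate moves only by noise, hence by $o(\rho)$. So the first reset captures it, and (7) holds.

These pulses are quiet. For items 1–4, (6) and (8) bound the noise by $o(1)\rho\Delta^H\le o(1)f\Delta$, because $\Delta\ge\delta$. For a level-$i$ pulse, and for a copy pulse with $i=0$, they bound it by $o(1)\rho\Delta_i^{1/2}\le o(1)r_i$.

Finally, a level-$i$ pulse has squared force $f^24^{-i}$. The copy pulses start at least $1/n$ apart, so only $\mathcal O(4^i)$ level-$i$ windows contain a given clock value. The squared forces therefore sum to $\mathcal O(f^2(i_*+1))=\mathcal O(\Lambda^{-1/3})$.

**Step 5: Making $y$ visible to a Lipschitz loss.** Different values of $y$ may so far be only about $\rho$ apart. We separate them using $n+1$ further coordinates $v$. The total number of coordinates is then $3n+2$ in case (a) and $2n+4$ in case (b), as Assumption 2 allows.

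By volume comparison, the unit ball of $\mathbb R^n$ contains $2^n$ points at mutual distance at least $1/2$. Lifting them to a hemisphere gives unit vectors $e_\upsilon\in\mathbb R^{n+1}$, $\upsilon\in\{\pm1\}^n$, with the same separation.

Choose smooth gates $q_\upsilon(x)\in[0,1]$ with $\|\nabla q_\upsilon\|\le10/\rho$, such that
$$q_\upsilon=1\ \text{ if }\min_j\upsilon_jx_j\ge0.4\rho,\qquad q_\upsilon=0\ \text{ if }\min_j\upsilon_jx_j\le0.1\rho.$$
They are obtained by clipping and mollifying the $1$-Lipschitz function $\min_j\upsilon_jx_j$, and their supports are disjoint.

After all windows of Step 4, place $\lceil1/\rho\rceil$ consecutive windows with $r=1/\lceil1/\rho\rceil$ and $\Delta=r/f_1$. In the $i$th window, for every $\upsilon$, add to $U$ the product of $q_\upsilon(x)$ and a sink pulse on the scalar register $\langle v,e_\upsilon\rangle$. This sink has one ball, of radius $2$ about $i$.

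At most one of these terms is nonzero at any point. Its value is $\mathcal O(f_1r)$, so its whole gradient, including the derivative of the gate, is $\mathcal O(f_1)$. A small absolute $f_1$ thus ensures $|\partial_\tau U|\le1/2$. All windows end before an absolute clock value $\Theta$, and we set $T=2\Theta+2$.

Let $\psi$ be smooth, with values in $[0,1]$ and $\|\nabla\psi\|\le20$, equal to $1$ on the ball of radius $1/10$ and to $0$ outside the ball of radius $1/5$. Define
$$U_{\rm out}(v,z)=-b\sum_\upsilon\psi(v-e_\upsilon)\sin\frac{\langle\upsilon,z\rangle}{\sqrt n},\qquad b=\min\Big\{\frac1{800T},\frac{\eta f_1}{120}\Big\}.$$
The summands have disjoint supports, so $\|\nabla U_{\rm out}\|\le20b$. This completes $\Phi$, and the bound $A$ of Step 1 is absolute.

It remains to follow $v$. By (7) and (6), all gates stay locally constant during this step, with $q_y=1$, and so they exert no force on $x$. The noise in $v$ has norm $o(\rho\sqrt{n+1})=o(1)$. As $U_{\rm out}$ vanishes near $v=0$, only noise moves $v$ before these windows.

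On $\mathcal E$, the vector $y$ is independent of the noise. Apply (2) with $\alpha=H_1$ to each fixed direction and average over $y$. Except with probability $m^{-5}$, the noise along $e_y$ is then $o(\rho)$ throughout. The term $U_{\rm out}$ moves $v$ by at most $60b\Delta\le\eta r/2$ in time $3\Delta$. So the pulses for $\upsilon=y$ are quiet, and they bring $\langle v,e_y\rangle$ to within $r/100$ of $1$.

These pulses push only along $e_y$, and the total displacement due to $U_{\rm out}$ is at most $20bT\le1/40$. Hence $\|v_T-e_y\|\le1/10$. At time $T$ every pulse has ended, and for all $z$,
$$\Phi(X_T,z)=-\phi(\tau_T)-b\sin\frac{\langle y,z\rangle}{\sqrt n}.$$
The sine has population mean zero, so the gap of $\Phi$ equals $\frac bm\sum_i\sin(\langle y,z_i\rangle/\sqrt n)$. The excluded events have probability $\mathcal O(m^{-3})$ and $\Phi$ is bounded. Taking expectations proves the lemma. ∎

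### Proof of Lemma 2

It suffices to prove, for each coordinate $i$ and each step function $f$ on the grid in $[0,1]$, that
$$\operatorname{Var}\int f\,d\Gamma_i\ge\kappa^2\operatorname{Var}\int f\,dW_i.$$
The difference of the covariance matrices is then positive semidefinite and defines $W'$.

Let $\bar H=\max\{H,1/2\}$. We first note that
$$\operatorname{Var}\int f\,d\Gamma_i\ge c\int|\hat f|^2(1+|\omega|)^{1-2\bar H}d\omega. \tag{9}$$
For $H_i\ge1/2$, this follows pointwise from (1). For $H_i<1/2$, use $|\hat f|\le\|f\|_2$ and $\int|\hat f|^2=2\pi\|f\|_2^2$. The region $|\omega|>1$ carries at least a fraction $1-1/\pi$ of the latter integral, which again gives (9). This settles the case $H\le1/2$.

Let $H>1/2$ and fix a dyadic length $l$. The function $q(\omega)=\int_0^le^{i\omega t}dt$ satisfies $|q(\omega)|\le3l/(1+l|\omega|)$, and
$$\int_{kl}^{(k+1)l}f=\frac1{2\pi}\int\hat f(\omega)q(\omega)e^{ikl\omega}d\omega.$$
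Periodization and Parseval's identity give
$$\sum_{|I|=l}\Big(\int_If\Big)^2=\frac1{2\pi l}\int_{-\pi/l}^{\pi/l}\Big|\sum_{j\in\mathbb Z}(\hat fq)\Big(\omega+\frac{2\pi j}l\Big)\Big|^2d\omega\le Cl\int\frac{|\hat f|^2}{(1+l|\omega|)^{H}}d\omega.$$
The last step is the Cauchy–Schwarz inequality, using $\sum_j(1+|j|)^{H-2}<\infty$. Therefore
$$\operatorname{Var}\int f\,dW_i=\sum_I|I|^{2H-2}\Big(\int_If\Big)^2\le C\int|\hat f|^2\sum_{l\le1}\frac{l^{2H-1}}{(1+l|\omega|)^H}\,d\omega.$$
Split the dyadic sum at $l=1/(1+|\omega|)$. Since $0<2H-1<H$, both parts are geometric, and their total is at most $C(1+|\omega|)^{1-2H}$. Comparison with (9) finishes the proof. ∎

### Proof of Lemma 3

Write $W=W_1$. We use the discrete Girsanov formula. If $g_1,g_2,\dots$ is a finite sequence of independent standard Gaussian vectors and each $\theta_i$ is a bounded function of $g_1,\dots,g_{i-1}$, then under the density
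$$\prod_i\exp\big(\langle\theta_i,g_i\rangle-\tfrac12\|\theta_i\|^2\big)$$
the vectors $g_i-\theta_i$ are independent and standard Gaussian.

**Part 1.** Let $h=2^{-J}$. Partition $[0,1]$ into consecutive dyadic intervals $I_1,\dots,I_{J+1}$ of lengths $\frac12,\frac14,\dots,h,h$, with left endpoints $t_j$. Condition on all the other $g_I$. Put $D_1=hb_0(0)$ and, for $j\ge2$,
$$D_j=\sum_{t_{j-1}<kh\le t_j}hb_k(X_k).$$
These sums contain every drift term exactly once. The vector $D_j$ depends only on $g_{I_1},\dots,g_{I_{j-1}}$, and $\|D_j\|\le2\|b\|_\infty|I_j|$. Hence $\theta_j=D_j/|I_j|^H$ satisfies
$$\sum_j\|\theta_j\|^2\le B:=4\|b\|_\infty^2\sum_j|I_j|^{2-2H}\le C\|b\|_\infty^2.$$

The endpoint $X_K$ is obtained from $W(1)=\sum_I|I|^Hg_I$ by replacing each $g_{I_j}$ with $g_{I_j}+\theta_j$. It therefore has law $P_0$ under the density
$$Z=\exp\Big(-\sum_j\langle\theta_j,g_{I_j}\rangle-\tfrac12\sum_j\|\theta_j\|^2\Big).$$
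With $p_b=dP_b/dP_0$, this means that $1/p_b(X_K)=\mathbb E[Z\mid X_K]$. Jensen's inequality gives $\mathrm{KL}(P_b\|P_0)\le\mathbb E[-\log Z]\le B/2$, which is the first assertion. It also gives
$$\int p_b^{-2}dP_0=\mathbb E\,p_b(X_K)^{-3}\le\mathbb EZ^3\le e^{3B}. \tag{10}$$

**Part 2.** We expand the density in powers of the drift, as in the parametrix method. For $\mathcal A\subset\{0,\dots,K-1\}$, let $P^{\mathcal A}$ be the law of the endpoint when the drift is applied only at the steps in $\mathcal A$. By inclusion–exclusion,
$$P_b=\sum_{\mathcal A}\sum_{\mathcal A'\subset\mathcal A}(-1)^{|\mathcal A\setminus\mathcal A'|}P^{\mathcal A'}.$$

Fix $\mathcal A=\{k_1<\dots<k_n\}$, and put $k_{n+1}=K$ and $l_i=k_{i+1}-k_i$. Choose dyadic intervals $I_i\subset[k_ih,k_{i+1}h]$ with $|I_i|\ge\max\{h,l_ih/4\}$, independently of $b$. Define
$$\theta_i=\frac{h\,b_{k_i}(W(k_ih))}{|I_i|^H},\qquad L_i=\exp\big(\langle\theta_i,g_{I_i}\rangle-\tfrac12\|\theta_i\|^2\big).$$
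Given all the other $g_I$, the increment $W(k_{i+1}h)-W(k_ih)$ is a constant plus $|I_i|^Hg_{I_i}$, and $\theta_i$ depends only on $g_{I_1},\dots,g_{I_{i-1}}$. By the Girsanov formula, $W(1)$ has law $P^{\mathcal A'}$ under the density $\prod_{k_i\in\mathcal A'}L_i$. Summing over $\mathcal A'$ and $\mathcal A$ yields
$$p_b(W(1))=\mathbb E\Big[\sum_{\mathcal A}\prod_{i=1}^{|\mathcal A|}(L_i-1)\ \Big|\ W(1)\Big]. \tag{11}$$

For deterministic $\theta,\theta'$ in the unit ball and a standard Gaussian $g$,
$$\big\|e^{\langle\theta,g\rangle-\|\theta\|^2/2}-e^{\langle\theta',g\rangle-\|\theta'\|^2/2}\big\|_{L^4}\le C\|\theta-\theta'\|.$$
To see this, differentiate along the segment from $\theta'$ to $\theta$ and apply the Cauchy–Schwarz inequality. Only one-dimensional projections of $g$ occur, so $C$ is absolute. Here $\|\theta_i\|\le h^{1-H}\le1$, so the inequality applies conditionally.

Let $\varepsilon=\|b-b'\|_\infty$, and let $L_i'$ correspond to $b'$. Telescope the difference of the products, and in each term integrate $g_{I_n},\dots,g_{I_1}$ in that order. This gives
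$$\Big\|\prod_i(L_i-1)-\prod_i(L_i'-1)\Big\|_{L^4}\le n\varepsilon\prod_{i=1}^nCh(l_ih)^{-H}.$$
The gaps $l_i$ determine $\mathcal A$ and satisfy $\sum_il_ih\le1$. For every $\lambda>0$, the sum of the right side over $|\mathcal A|=n$ is thus at most
$$n\varepsilon e^\lambda\Big(Ch\sum_{l\ge1}(lh)^{-H}e^{-\lambda lh}\Big)^n\le n\varepsilon e^\lambda\Big(C\int_0^\infty t^{-H}e^{-\lambda t}dt\Big)^n.$$
Since $H<1$, we can choose $\lambda=\lambda(H)$ so that the last bracket is at most $1/2$. Summing over $n$ in (11) gives $\|p_b-p_{b'}\|_{L^4(P_0)}\le C\varepsilon$. Together with (10),
$$\mathrm{KL}(P_b\|P_{b'})\le\int\frac{(p_b-p_{b'})^2}{p_{b'}}dP_0\le\|p_b-p_{b'}\|_{L^4(P_0)}^2\,\|p_{b'}^{-1}\|_{L^2(P_0)}\le C\varepsilon^2.\qquad∎$$
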